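# On the Small-Signal Gain Limit of Competitive Voltage Dynamics with Frozen Rotor Angles

Claude

*Autonomous unpublished manuscript*

*Abstract*—**High excitation gains make the voltage regulators of a power system compete. This study asks how high the gains can be before the regulators alone produce a growing oscillation. The setting is the linearized voltage subsystem with frozen rotor angles, instantaneous exciters, constant-impedance loads and every unit at high gain. A stability condition independent of network size and topology is proved first, for synchronous generators and grid-forming (GFM) converters. Two families of unstable converter systems then show that the condition is sharp up to constants. Specifically, consider converter systems with resistive-inductive loads, all voltage phasors within a small distance $d$ of 1 p.u., and line ratios $R/X\le\kappa\le1$. The largest normalized gain that is safe on every such network is $\min\{\exp(\Theta(d^{-4})),\Theta((\kappa d)^{-2})\}$. The limit is thus finite but exponentially large for lossless lines, and only polynomial once line resistance is allowed.**

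## I. Introduction

Each synchronous generator (SG) and GFM converter regulates its own terminal voltage, and in doing so disturbs all the others. As converters multiply, it becomes important to know whether many such loops can be closed safely.

It is classical that a high excitation gain can destabilize rotor swings [2]. Gain limits for a given multimachine system were obtained from a Popov criterion in [3]. The voltage subsystem with frozen angles was isolated in [4], [5], for machines with constant field voltage. Voltage droop control was analyzed in [6] under decoupling of active and reactive power. Decentralized phase and gain conditions for the complete dynamics were developed in [7], [8]. A monotone small-gain test for the regulated voltage subsystem was given in [9], with a loop gain that grows with the excitation gains.

The closest work is that of Li, Liao, Zhang, Zhang and Gan [1]. They freeze the rotor angles, eliminate the fast exciters, and find that the resulting model is cooperative at low gains and competitive at high gains. They regard stability as a prerequisite for monotonicity, and infer it for a test system from diagonal dominance. Diagonal dominance is lost, however, when many units are electrically close, and a competitive sign pattern by itself permits arbitrary dynamics [10].

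This suggests a question that does not appear to have been asked. *How high can the gains be before the competing regulators hunt, that is, develop a growing oscillation, with no help from rotor swings or exciter lags?*

This work answers the question up to constants for the model of [1] with constant-impedance loads. Let $K$ bound the normalized gains, let $\kappa$ bound the $R/X$ ratios, and let $a$ be an index of the angle spread. High-gain systems are shown to be stable when

$$a^2\sqrt{\ln K}+\kappa a\sqrt K$$

is below a constant, which is absolute for converters and depends on saliency and loading for SGs. Conversely, for small $a$ and $\kappa\le1$, some converter system with the exact competitive sign pattern hunts as soon as either term exceeds a larger constant. For comparison, requiring each unit to be passive on its own allows only $K=O(a^{-2})$ (Section VI).

The paper proceeds as follows. The model is linearized first, and the angle index is introduced. Next, a resolvent estimate is proved and used to determine the gain limit. Two worked examples and the conclusions come last.

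## II. The Model of Power System and Its Linearization

This section recalls the model and linearizes it without any decoupling approximation.

### A. The Model of SGs and GFM Converters

A *unit* is an SG or a GFM converter. Its angle $\delta$ is constant, its terminal voltage is $V=|V|e^{j\theta}$, and $V_q=|V|\cos(\delta-\theta)$. The reduced-order models [1, (40), (41)] are

$$T'_{d0}\dot E'_q=(x_d/x'_d-1)V_q+K_A(V_{ref}-|V|)-(x_d/x'_d)E'_q, \tag{1}$$

$$K_I\dot E=K_u(V_{ref}-|V|)+K_q\big(Q_{ref}-(EV_q-|V|^2)/x_l\big). \tag{2}$$

All reactances, gains and time constants are positive, and $x_q\ge x'_d$. A converter is a source $Ee^{j\delta}$ behind the reactance $x=x_l$. An SG is such a source with $x=x_q$ and $E=V_q+x_q(E'_q-V_q)/x'_d$.

### B. The Model of the Network

The buses and the lines between them form a connected graph. There is at least one unit, and at most one per bus. The *source nodes* are the internal nodes of the units and any infinite buses.

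For each branch, including the unit reactances, write $j/(R+jX)=w(1+j\kappa_{ik})$, where $w>0$ and $0\le\kappa_{ik}=R/X\le\kappa$. If bus $i$ has load admittance $g_i-jb_i$, then

$$\sum_k w_{ik}(1+j\kappa_{ik})(V_k-V_i)=(b_i+jg_i)V_i, \tag{3}$$

where $k$ runs over all adjacent nodes.

Fix an equilibrium with nonzero voltages and $E>0$, at which adjacent nodes differ in angle by less than $90^\circ$. Put

$$c_{ik}=w_{ik}|V_i||V_k|\cos(\theta_k-\theta_i),\qquad t_{ik}=\tan(\theta_k-\theta_i).$$

On the branch of the unit at bus $i$, these numbers are denoted by $m_i=EV_q/x$ and $\tau_i=\tan(\delta_i-\theta_i)$.

Vectors are indexed by the buses and extended by zero to the source nodes. Define

$$(Av)_i=\sum_kc_{ik}(v_i-v_k),$$

and define $B,F,H$ in the same way with weights $c_{ik}\kappa_{ik}$, $c_{ik}t_{ik}$, $c_{ik}\kappa_{ik}t_{ik}$, respectively. The matrix $A$ is an irreducible positive definite M-matrix, so $A^{-1}$ has positive entries.

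### C. Linearization

Write $\Delta V_k=V_k\zeta_k$ at every node, with $\zeta_i=u_i+j\psi_i$ at the buses. Differentiate (3) and subtract $\zeta_i$ times (3). The loads cancel, leaving $\sum_kw_{ik}(1+j\kappa_{ik})V_k(\zeta_i-\zeta_k)=0$. Multiplying by $\bar V_i$ and separating real and imaginary parts gives

$$(A-H)u-(B+F)\psi=q,\qquad (A-H)\psi+(B+F)u=\tau q. \tag{4}$$

Here $q_i=m_i\Delta E_i/E_i$ and $\tau=\operatorname{diag}(\tau_i)$. Unit quantities are zero at buses without a unit.

Now let $u,\psi,q$ be the complex amplitudes of a mode $e^{st}$. Since $\Delta|V|=|V|u$ and $\Delta V_q=V_q(u+\tau\psi)$, equations (1) and (2) become

$$q_i=-z_iu_i-r_i\tau_i\psi_i,\qquad z_i=\beta_i+\frac{\gamma_i}{1+sT_i},\qquad r_i=\beta_i+\frac{\gamma'_i}{1+sT_i}, \tag{5}$$

with the following coefficients.

| | SG | GFM converter |
|---|---|---|
| $T$ | $T'_{d0}x'_d/x_d$ | $K_Ix_l/(K_qV_q)$ |
| $\beta$ | $V_q^2(1/x'_d-1/x_q)$ | $0$ |
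| $\gamma'$ | $V_q^2(1/x_d-1/x'_d)$ | $m$ |
| $\gamma-\gamma'$ | $K_AV_q\lvert V\rvert/x_d$ | $K_u\lvert V\rvert/K_q-2\lvert V\rvert^2/x_l$ |

Write $Z=\operatorname{diag}(z_i)$ and $r=\operatorname{diag}(r_i)$.

*Definition 1*: Unit $i$ has *high gain* if $\gamma_i\ge0$. Its *normalized gain* is $(\beta_i+\gamma_i)/m_i$. The system is *stable* if the linearized algebraic equations are nonsingular and the resulting Jacobian matrix $J$ is Hurwitz.

In a lossless system with all angles equal, high gain is the condition that makes $J$ competitive. At no load and 1 p.u., the normalized gain is $(K_A+1)x_q/x_d-1$ for an SG and $x_lK_u/K_q-1$ for a converter.

Finally, set

$$\chi=\max_i\big\{\sqrt2,\ |1-\beta_i/m_i|,\ |1-(\beta_i+\gamma'_i)/m_i|\big\}.$$

This number does not depend on the gains, and it equals $\sqrt2$ when all units are converters. For $\operatorname{Re}s\ge0$, the value $1/(1+sT_i)$ lies in the disc with diameter $[0,1]$. Hence

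$$|m_i-r_i|\le\chi m_i. \tag{6}$$

## III. Angle Index of an Operating Point

This section measures the coupling between magnitudes and angles in (4).

### A. Definition and Bounds

*Definition 2*: Let $\Gamma_i=\sum_kc_{ik}t_{ik}^2$. The *angle index* is the least $a\ge\max_i|\tau_i|$ such that $\operatorname{diag}(\Gamma)\preceq a^2A$.

The index can be computed from a power flow solution. It is also controlled by the spread of the voltages, whatever the size of the network.

*Lemma 1*:

(a) If $\kappa=0$, all $g_i\ge0$, and all node angles lie in an interval of length $\alpha<90^\circ$, then $a\le\tan\alpha$.

(b) If $\kappa\le1$, all $g_i,b_i\ge0$, and $|V_k-1|\le d\le0.1$ at all nodes, then $a\le14d$.

*Proof*: The required bound on $|\tau_i|$ is immediate in both cases.

(a) Rotate the angles into $[0,\alpha]$. For $p=\tan\theta_i$ and $p'=\tan\theta_k$, one has $t_{ik}=(p'-p)/(1+pp')$ and

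$$p'^2-p^2-2p(1+p^2)t_{ik}=t_{ik}^2(1+pp')(1+pp'+2p^2)\ge t_{ik}^2 .$$

By (3), $\sum_kc_{ik}t_{ik}=g_i|V_i|^2\ge0$. Hence $v_i=\tan^2\alpha-\tan^2\theta_i$ satisfies

$$(Av)_i\ge\sum_kc_{ik}(\tan^2\theta_k-\tan^2\theta_i)\ge\Gamma_i .$$

The nonnegative matrix $A^{-1}\operatorname{diag}(\Gamma)$ therefore has row sums, and so spectral radius, at most $\tan^2\alpha$.

(b) This is a Caccioppoli-type estimate. Put $\xi_k=\overline{V_k-1}+2de^{-j\pi/4}$. Then $|\xi_k|\le3d$, $\arg\xi_k\in[-75^\circ,-15^\circ]$ and $|\theta_k|<6^\circ$. It follows that $\operatorname{Re}[\xi_i(b_i+jg_i)V_i]\ge0$.

For a real vector $h$, multiply (3) by $h_i^2\xi_i$, sum by parts, and take real parts. Let $Y^2=\sum w_{ik}|V_k-V_i|^2(h_i^2+h_k^2)$, summed over branches. Then

$$\tfrac12Y^2\le3\sqrt2\,d\sum w_{ik}|V_k-V_i||h_k^2-h_i^2|\le6dY\Big(\sum w_{ik}(h_k-h_i)^2\Big)^{1/2}.$$

Since $\cos(\theta_k-\theta_i)\ge0.98$, one has $c_{ik}t_{ik}^2\le w_{ik}|V_k-V_i|^2/0.98$ and $c_{ik}\ge0.79w_{ik}$. Thus $\sum_i\Gamma_ih_i^2\le Y^2/0.98\le196d^2\,h^TAh$. ∎

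### B. Bounds on the Coupling Terms

Let $|f|$ denote the entrywise modulus, and define

$$\|v\|=(v^*Av)^{1/2},\qquad\|f\|_*=(f^*A^{-1}f)^{1/2},\qquad[f]=\big\||f|\big\|_* .$$

Because $A^{-1}>0$, the quantity $[f]$ is the maximum of $h^T|f|$ over $h\ge0$ with $\|h\|=1$. It is a norm, and

$$\|f\|_*\le[f],\qquad |v|^T|f|\le\|v\|\,[f],\qquad\sum_im_i|v_i|^2\le\|v\|^2 .$$

*Lemma 2*: For $\operatorname{Re}s\ge0$ and every complex $v$,

$$[Fv]\le\sqrt2a\|v\|,\qquad[Hv]\le\sqrt2\kappa a\|v\|,$$

$$[Fv-r\tau v]\le\chi a\|v\|,\qquad\|Bv\|_*\le\kappa\|v\|.$$

*Proof*: By the Cauchy–Schwarz inequality,

$$h^T|Fv|\le\Big(\sum_i\Gamma_ih_i^2\Big)^{1/2}\Big(\sum_i\sum_kc_{ik}|v_i-v_k|^2\Big)^{1/2}.$$

The double sum counts each branch at most twice. This gives the first bound, and the second follows in the same way. For the third, a unit branch is counted only once, and by (6) it acquires a factor of at most $\chi^2$, where $\chi^2\ge2$. The last bound follows from $0\preceq B\preceq\kappa A$. ∎

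## IV. A Resolvent Estimate from Markov Semigroup Theory

This section bounds the reactive power that the regulators exchange in response to a disturbance. The method is that of the $L^p$ sector estimate for symmetric Markov generators, due to Liskevich and Perelmuter [11]. It is applied after a Doob transform, with $p$ close to 1. A full proof is given.

*Lemma 3*: Let $K\ge25$, let $n\ge2$ bound the number of units, and put

$$N=\min\{n,\ 1+\tfrac12\ln K\}.$$

Suppose $\operatorname{Re}z_i\ge0\ge\operatorname{Im}z_i$ and $|z_i|\le Km_i$ for all $i$. If $(A+Z)u=f$, then

$$\text{(a)}\ \ [Zu]\le\sqrt{K/2}\,\|f\|_*,\qquad\text{(b)}\ \ [Zu]\le\sqrt{eN}\,[f].$$

*Proof*: Start from $\|u\|^2+\sum z_i|u_i|^2=u^*f$. Its real part gives $\|u\|\le\|f\|_*$. Its real part minus its imaginary part gives

$$\sum|z_i||u_i|^2\le\sqrt2\|f\|_*\|u\|-\|u\|^2\le\tfrac12\|f\|_*^2 .$$

Since $\sum|z_i|h_i^2\le K\|h\|^2$, part (a) follows by Cauchy–Schwarz.

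For (b), assume $Z\ne0$ and, by continuity, that no entry of $u$ vanishes. Let $h=A^{-1}|Zu|/[Zu]$. Then

$$h>0,\qquad Ah\ge0,\qquad\|h\|=1,\qquad h^T|Zu|=[Zu].$$

Write $v_i=u_i/h_i=\rho_ie^{j\varphi_i}$. The equation becomes

$$\sum_{k\text{ bus}}c_{ik}h_ih_k(v_i-v_k)+h_i(Ah)_iv_i+z_ih_i^2v_i=h_if_i. \tag{7}$$

*1) A weighted inequality.* Let $\lambda=\sqrt{N-1}\ge1$. Call positive weights $\omega_i$ *admissible* if, whenever $P=\rho_i/\rho_k\ge1$, the ratio $\Omega=\omega_i/\omega_k$ satisfies

$$\frac{1}{2\lambda^2}\tanh\big(\tfrac12\ln P\big)\le\ln\Omega\le\ln P. \tag{8}$$

Multiply (7) by $\omega_ie^{-j\varphi_i}$, sum over $i$, and apply the functional $\lambda\operatorname{Re}-\operatorname{Im}$. With $\varphi=\varphi_i-\varphi_k$, each line contributes a positive multiple of

$$\lambda(P\Omega+1)-\lambda(P+\Omega)\cos\varphi+(P-\Omega)\sin\varphi .$$

This is nonnegative for every $\varphi$ if $\lambda^2(P^2-1)(\Omega^2-1)\ge(P-\Omega)^2$. That inequality holds, because (8) gives $\lambda^2(\Omega^2-1)\ge(P-1)/(P+1)$ and $1\le\Omega\le P$. Also $\lambda\operatorname{Re}z_i-\operatorname{Im}z_i\ge|z_i|$. Therefore

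$$\sum_i\omega_ih_i|z_iu_i|\le\sqrt N\sum_i\omega_ih_i|f_i|. \tag{9}$$

*2) The case $N=1+\frac12\ln K$.* The weights $\omega_i=\rho_i^\epsilon$ with $\epsilon=1/(2\ln K)$ are admissible. By Hölder's inequality,

$$\sum\rho_i^\epsilon h_i|f_i|\le(h^T|f|)^{1-\epsilon}(|u|^T|f|)^\epsilon\le[f]^{1+\epsilon}.$$

The measure $|z_i|h_i^2$ has mass at most $K$. Hölder's inequality and (9) therefore give

$$[Zu]^{1+\epsilon}\le K^\epsilon\sum|z_i|h_i^2\rho_i^{1+\epsilon}\le\sqrt{eN}\,[f]^{1+\epsilon},$$

which implies (b).

*3) The case $N=n$.* Let $G$ be the set of unit buses and $L$ the set of other buses, and put $W=-A_{GL}A_{LL}^{-1}\ge0$. Kron reduction gives

$$(A'+Z_G)u_G=f':=f_G+Wf_L,$$

where $A'$ is symmetric with nonpositive off-diagonal entries. Since $(Ah)_L=0$, one has $h_L=W^Th_G$, $A'h_G\ge0$ and $h_G^T|f'|\le h^T|f|$. Thus (9) applies to the reduced system.

Order its $\rho_i$ increasingly. Define the weights by equality on the left of (8) for consecutive indices. They are admissible because $\tanh$ is subadditive on $[0,\infty)$ and $\tanh x\le x$. They differ from one another by a factor of at most $e^{(n-1)/(2\lambda^2)}=\sqrt e$, so (9) gives (b). ∎

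## V. Gain Limit of the Voltage Subsystem

This section proves the stability condition and then shows that each of its terms is needed.

### A. Stability under High Excitation Gains

*Theorem 1*: Consider a system of Section II with at most $n$ units ($n\ge2$), all of high gain. Let the normalized gains be at most $K$ ($K\ge25$), let the angle index be at most $a$, and put $N=\min\{n,1+\frac12\ln K\}$. The system is stable, whatever its time constants, if

$$\chi\big(\sqrt{eN}+3\chi\big)a^2+\kappa a\sqrt K<1. \tag{10}$$

*Proof*: It suffices to show that (4) and (5) force $u=\psi=0$ when $\operatorname{Re}s\ge0$ or $s=\infty$. The case $s=\infty$ gives nonsingularity of the algebraic equations. For finite $s$, the state perturbations then vanish as well, because $1+sT_i\ne0$.

By conjugation, take $\operatorname{Im}s\ge0$, so that Lemma 3 applies. The equations read

$$(A+Z)u=(F\psi-r\tau\psi)+(B\psi+Hu), \tag{11}$$

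$$A\psi=H\psi-Bu-Fu-\tau Zu-r\tau^2\psi. \tag{12}$$

Put $U=\|u\|$, $\Psi=\|\psi\|$, $\eta=\sqrt2\kappa a$ and $\epsilon=\kappa a\sqrt K<1$. Split $u$ according to the two brackets in (11). Apply Lemma 3(b) to the first part and Lemma 3(a) to the second. With Lemma 2, this gives

$$[Zu]\le\sqrt{eN}\,\chi a\Psi+\sqrt{K/2}\,(\kappa\Psi+\eta U).$$

Next, multiply (11) by $u^*$ and (12) by $\psi^*$, and add the real parts. The terms in $B$ cancel, and $-\operatorname{Re}r_i\le(\chi-1)m_i$ by (6). Hence

$$(1-\eta)(U^2+\Psi^2)\le(\chi+\sqrt2)aU\Psi+(\chi-1)a^2\Psi^2+a\Psi[Zu].$$

Combining the two estimates yields

$$(1-\eta)U^2-(\chi+\sqrt2+\epsilon)aU\Psi+\Big(1-\eta-\frac{\epsilon}{\sqrt2}-(\chi\sqrt{eN}+\chi-1)a^2\Big)\Psi^2\le0 .$$

Here $\eta\le0.283\epsilon$ and $\chi+\sqrt2+\epsilon\le2.71\chi$. The first two terms therefore sum to at least $-2.6\chi^2a^2\Psi^2$. Also $\eta+\epsilon/\sqrt2\le\epsilon$ and $\chi-1\le\chi^2/4$. Condition (10) now forces $\Psi=0$, and then $U=0$. ∎

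By Lemma 1(a), a lossless high-gain converter system with $g_i\ge0$ and small angle spread $\alpha$ can be unstable only under two conditions. It must have at least a constant times $\alpha^{-4}$ units, and some gain must be exponentially large in $\alpha^{-4}$.

### B. Sign Pattern of Flat Systems

The unstable systems below are *flat*, in the following sense.

- Every bus has voltage 1 and carries a converter with the same reactance $x_l=1/m$.
- Every source node has voltage $1+jt$, for some $t\in[0,a]$, and is attached by a lossless branch.

Then $m_i=m$, the angle index is at most $a$, and (3) holds with purely resistive loads. The references $V_{ref}=1$ and $Q_{ref}=0$ make this point an equilibrium. Any $T_i,\gamma_i>0$ can be realized by choosing $K_I$ and $K_u$.

*Lemma 4*: In a flat system, let $a,\kappa\le1/24$ and $\gamma_i\ge m$. Suppose the entries of $A^{-1}$ lie within a factor 12 of each other. Then every entry of $\partial|V|/\partial E$ is positive, and every entry of $J$ is negative.

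*Proof*: Here $H=0$, and $B+F$ is symmetric with $0\preceq B+F\preceq A/24$. Hence $G=(A+j(B+F))^{-1}$ exists and satisfies

$$|G_{ik}-(A^{-1})_{ik}|\le\tfrac1{24}\sqrt{(A^{-1})_{ii}(A^{-1})_{kk}}\le\tfrac12(A^{-1})_{ik}.$$

It follows that $|\arg G_{ik}|\le30^\circ$. For real perturbations,

$$\zeta=G(I+j\tau)q,\qquad T_i\dot q_i=-q_i-\operatorname{Re}[(\gamma_i-jm\tau_i)\zeta_i].$$

The factors $1+j\tau_k$ and $\gamma_i-jm\tau_i$ together add less than $5^\circ$, which proves both claims. ∎

Since $G$ exists, any nonzero solution of (4) and (5) for a flat system has $q\neq0$ and makes $s$ an eigenvalue of $J$. Below, $c$ and $C$ denote positive absolute constants whose values may change from line to line.

### C. Hunting in Lossless Networks

*Theorem 2*: For every sufficiently small $a>0$, there is a flat lossless radial system with one infinite bus and at most $Ca^{-4}$ high-gain converters, such that:

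- the normalized gains are at most $\exp(Ca^{-4})$;
- the sign pattern of Lemma 4 holds;
- $J$ has a non-real eigenvalue with positive real part.

The construction sends a wave of reactive power along a feeder. The contributions of the converters nearly cancel, but their load angles are chosen so that the accompanying active powers add up.

*Proof*: Let $M=\lceil C_1a^{-2}\rceil$ with $C_1$ large, and put $\omega=\pi/M$, $\ell=M^2+1$ and $m=4^{-\ell}$. Join buses $0,\dots,\ell$ in a path, with reactance $2^{-k}$ between buses $k-1$ and $k$. Let $L$ be the Laplacian of this path. Attach an infinite bus of voltage $1+ja$ to bus 0 through reactance 1, and set $\tau_0=a$. Then

$$A=L+e_0e_0^T+mI,\qquad F=ae_0e_0^T+m\tau,\qquad B=H=0.$$

The entries of $(L+e_0e_0^T)^{-1}$ are $2-2^{-\min(i,k)}$. Those of $A^{-1}$ therefore lie in $[1/2,2]$.

*1) The mode.* Put $\nu=e^{-2\omega^2+j\omega}$, $u_k=(\nu/2)^k$ and $y=-Lu$. Then $\sum_k y_k=0$, and

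$$y_0=\nu-2,\qquad y_k=\nu^{k-1}(2-\nu)(1-\nu)\ \ (0<k<\ell),\qquad y_\ell=\nu^{\ell-1}(2-\nu).$$

*2) The load angles.* For $0<k<\ell$, one has $|y_k|\ge c\omega$, and $\arg y_k$ advances by $\omega$ at each step. Consider the convex set

$$\Big\{\sum_{0<k<\ell}\epsilon_ky_k:\ \epsilon_k\in[-1,1]\Big\}.$$

In any direction, its support function is at least $c\omega\sum_k\cos^2(k\omega+\text{const})=c\pi M/2$. The set therefore contains the disc of that radius about 0. Taking $\tau_k=a(1-\epsilon_k)/2$ with $\epsilon_\ell=0$, one can arrange, for $C_1$ large, that

$$\frac{a}{1+a^2}\sum_{k\ge1}(a-\tau_k)y_k=4-\nu-j. \tag{13}$$

*3) The network equations.* Define $\psi$ and $q$ by

$$\big(L+(1+a^2)e_0e_0^T+m(I+\tau^2)\big)\psi=-\tau y,\qquad q=Au-F\psi. \tag{14}$$

The first equation is $(A+\tau F)\psi=(\tau A-F)u$, so (4) holds. The inverse of its matrix has entries in $[0,2]$, whence $|\psi_k|\le C\ell$. Summing its rows and using (13) gives $a\psi_0=4-\nu-j+O(m\ell^2)$.

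Put $\sigma_k=-q_k/u_k$ and $\mu_k=m\tau_k\psi_k/u_k$. Since $|u_k|\ge c2^{-\ell}$, one has $\mu_k=O(\ell2^{-\ell})$, which is smaller than any power of $\omega$. Up to errors of that size,

$$\sigma_0=1-j,\qquad\sigma_\ell=2^\ell(2/\nu-1)=2^\ell\big(1-2j\omega+O(\omega^2)\big),$$

$$\sigma_k=2^k(\nu+2/\nu-3)=2^k\big(-j\omega+\tfrac12\omega^2+O(\omega^3)\big)\quad(0<k<\ell).$$

For small $a$, every $k$ therefore satisfies

$$\omega\le|\sigma_k|\le2^{\ell+1},\qquad-\pi/2+\omega/3\le\arg\sigma_k\le-\omega .$$

*4) The controllers.* Take $s=e^{j(\pi/2-\omega/6)}$, so that $\operatorname{Re}s>0$ and $\arg(s\sigma_k)\in[\omega/6,\pi/2]$. Equation (5) reads $(1+sT_k)\sigma_k=\gamma_k+\mu_k$. It is solved by

$$T_k=\frac{\operatorname{Im}(\mu_k-\sigma_k)}{\operatorname{Im}(s\sigma_k)},\qquad\gamma_k=\operatorname{Re}(\sigma_k-\mu_k)+T_k\operatorname{Re}(s\sigma_k).$$

These values satisfy $0<T_k\le C/\omega$ and $m\le c\omega^2\le\gamma_k\le C2^\ell/\omega$. Thus $s$ is an eigenvalue of $J$, and Lemma 4 applies. The normalized gains are at most $C8^\ell/\omega\le\exp(Ca^{-4})$. ∎

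### D. Hunting in Lossy Networks

When the $R/X$ ratios differ from line to line, much smaller gains suffice and the converters can be identical.

*Theorem 3*: For every sufficiently small $a>0$ and every $\kappa\in(0,1]$, there is a flat ring with $R/X\le\kappa$ and at most $C/(\kappa a)$ identical high-gain converters, such that:

- the normalized gain is at most $C/(\kappa a)^2$;
- the sign pattern of Lemma 4 holds;
- $J$ has the eigenvalue $s=1+2j$.

*Proof*: At the cost of enlarging $C$, one may decrease $\kappa$ and $a$ by bounded factors. So assume that $\kappa$ is also small and that $n=500\pi/(\kappa a)$ is a multiple of 4. Put $\omega=2\pi/n=\kappa a/250$ and $m=\omega^2$.

Take a ring of $n$ buses with $w=1$ on every line. Give line $(k-1,k)$ the ratio $R/X=\kappa\rho_k$, and let $\tau_k=ap_k$. Both sequences have period 4:

$$\rho=(1,0,0,0),\qquad p=\tfrac12\mathbf 1+\xi_1v_1+\xi_2v_2,\qquad|\xi_1|+|\xi_2|\le\tfrac12,$$

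where $v_1=(1,1,-1,-1)$ and $v_2=(1,-1,1,-1)$. The symbols $\rho$ and $p$ also denote the corresponding diagonal matrices.

Every converter has $K_u/K_q=8+m$ and $K_I/K_q=m$. Thus $\gamma_k=8$, $T_k=\sqrt{1+\tau_k^2}$, and the normalized gain is $8/\omega^2$. At $s=1+2j$, one has $z_k\to z:=2-2j$ as $a\to0$.

Let $(Dv)_k=v_k-v_{k-1}$. Then $A=D^*D+mI$, $B=\kappa D^*\rho D$ and $F=m\tau$. The matrix $W=(A+Z)^{-1}$ is uniformly bounded, since $\operatorname{Re}z_k\to2$. Eliminating $u$ from (11) and (12) leaves $\mathcal M\psi=0$, where

$$\mathcal M=A+r\tau^2+\big(B+\tau(mI+Z)\big)W\big(B+(mI-r)\tau\big).$$

Restrict all operators to the invariant four-dimensional space of Bloch waves $e^{j\omega k}\phi_k$, with $\phi$ of period 4. There $D=I-e^{-j\omega}S$, where $S$ is the cyclic shift. Consequently

$$D\to D_0=I-S,\qquad\omega D^{-1}\to-j\Pi,\qquad\Pi=\tfrac14\mathbf 1\mathbf 1^T .$$

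On this space,

$$\begin{aligned}D^{-*}\mathcal MD^{-1}={}&I+D^{-*}(mI+r\tau^2)D^{-1}\\&+\big(\kappa\rho D+aD^{-*}p(mI+Z)\big)W\big(\kappa D^*\rho+a(mI-r)pD^{-1}\big).\end{aligned}$$

Recall that $|r_k|\le m=\omega^2$. Three of the four products in the last term are therefore $O(\kappa^2)$, $O(\kappa a\omega)$ and $O(a^2)$. As $(a,\kappa)\to0$, the whole expression converges, uniformly in $\xi$, to

$$I+\Pi+250j\,\Pi p\,z(D_0^*D_0+zI)^{-1}D_0^*\rho .$$

Now $D_0^*\rho\mathbf 1=(v_1+v_2)/2$, and $v_1,v_2$ are eigenvectors of $D_0^*D_0$ with eigenvalues 2 and 4. The limiting determinant is therefore

$$2+125j\Big(\frac{\xi_1z}{z+2}+\frac{\xi_2z}{z+4}\Big)=2+25j\big((3-j)\xi_1+(2-j)\xi_2\big).$$

This is a real-affine bijection from $\mathbb R^2$ to $\mathbb C$. It vanishes at the interior point $\xi=(0.16,-0.24)$. For small $a$ and $\kappa$, the exact determinant thus has nonzero winding number on the boundary of the $\xi$-domain. It must vanish for some admissible $\xi$, and then $s$ is an eigenvalue of $J$.

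Finally, $(A^{-1})_{ik}$ is proportional to $\cosh(\vartheta(n/2-|i-k|))$, where $2\cosh\vartheta=2+m$ and hence $\vartheta\le\omega$. The entries lie within a factor $\cosh\pi<12$ of each other, so Lemma 4 applies. ∎

### E. The Gain Limit

Consider all systems of Section II that satisfy the following conditions.

- Every unit is a high-gain GFM converter.
- The loads have $g_i,b_i\ge0$, and the lines have $R/X\le\kappa$.
- Every node has $|V_k-1|\le d$.

Let $K^*(d,\kappa)$ be the supremum of those $K$ for which every such system with normalized gains at most $K$ is stable.

*Corollary 1*: There are absolute constants $c,C,d_0>0$ such that, for $0<d\le d_0$ and $0\le\kappa\le1$,

$$\min\Big\{e^{c/d^4},\frac{c}{(\kappa d)^2}\Big\}\le K^*(d,\kappa)\le\min\Big\{e^{C/d^4},\frac{C}{(\kappa d)^2}\Big\}.$$

When $\kappa=0$, the second entry of each minimum is infinite.

*Proof*: Let $K$ equal the left side, which is at least 25 for small $d_0$. By Lemma 1(b), $a\le14d$. The left side of (10) is then $O(\sqrt c+d^2)$, which is below 1 for small $c$ and $d_0$. The upper bound follows from Theorems 2 and 3 with $a=d$. ∎

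## VI. Worked Examples

This section gives two calculations that can be checked by hand.

### A. Comparison with a Local Passivity Test

At $s=0$, a converter with normalized gain $K$ and load angle $\phi=\arctan\tau$ contributes to (4) and (5) the block

$$m\begin{bmatrix}1+K&0\\ \tau(1+K)&1+\tau^2\end{bmatrix}.$$

Its numerical range contains 0 once $(1+K)\sin^2\phi\ge4$. A unit-by-unit passivity or phase test applied directly to these equations fails from that point on. For $\phi=10^\circ$, it requires $K<132$.

For converters with $a=\tan10^\circ$, condition (10) certifies much more.

- With $R/X\le0.1$, any number of converters is stable for $K\le1300$.
- With lossless lines, any number is stable for $K\le e^{248}$.
- With lossless lines, up to 125 converters are stable at every high gain.

### B. Four Converters Hunting within ±45°

The sign analysis of [1] places the rotor angles within $\pm45^\circ$. Four converters can already hunt inside this range.

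Take a path of four buses joined by unit reactances, with a converter at each bus. Attach an infinite bus to bus 1 through reactance $\sqrt{101}$. Let all voltage magnitudes be 1. The infinite bus and the internal node of converter 4 have angle $\arctan10\approx84.3^\circ$, and all other angles are 0. Equation (3) then fixes shunts with $g_i\ge0$, some of them capacitive.

As $x_l\to\infty$, the entries of $(A+jF)^{-1}$ tend to $\min(i,k)-10j$. If also $\gamma_i=T_i\to\infty$, the Jacobian matrix in the coordinates $q$ tends to

$$-\begin{bmatrix}1&1&1&101\\1&2&2&102\\1&2&3&103\\1&2&3&104\end{bmatrix}.$$

Its characteristic polynomial is $s^4+110s^3+15s^2+7s+1$. Since $110\cdot15\cdot7-7^2-110^2=-599<0$, the Routh test gives two roots in the open right half-plane. They are non-real because all coefficients are positive. By continuity, the instability and the competitive sign pattern persist for large finite parameters.

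## VII. Conclusions

The stability of the high-gain voltage subsystem does not require diagonal dominance. With constant-impedance loads, it follows from a bound on the angle index, the $R/X$ ratios and the gains, regardless of network size. Neither the competitive sign pattern nor a small angle spread suffices without a bound on the gains or on the number of units. For converter systems near a flat voltage profile, the worst-case gain limit is exponential in the fourth power of the inverse spread when the lines are lossless. It is polynomial when they may be lossy.

The results concern small signals in the reduced-order model, so they do not cover rotor swings, exciter lags, limiters or mixtures of low-gain and high-gain units. Condition (10) requires $a<0.33$, which excludes heavily loaded SGs. The constants in the upper and lower bounds are far apart, and the unstable families use gains well above practical settings. Narrowing this gap is left for future work.
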